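# Tight Bounds for Clustering with Mismatched Distance-Based Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based sampling draws a point with probability proportional to a power of its distance to the current centers. A fast sampler may offer a different power from the one in the objective. For example, the BanditLS algorithm of Huang, Zhang, Cui, Wang and Feng samples by unsquared distance for $k$-means, and its analysis loses a factor $\sqrt n$ on $n$ points. We determine the worst-case price of such a mismatch. In our model, an algorithm makes $T$ adaptive queries with at most $K$ centers each, and a query returns one sample and a factor-2 estimate of the normalizing constant. Suppose that $K\ge ck$ and $cK\log n\le T\le n/c$ for a large constant $c$. Then the best approximation ratio for $k$-means from uniform and unsquared-distance samples is $\Theta(1+nk/T^2)$. In the same range, we find the best ratio up to constant factors for every fixed objective power $z\ge1$ and every fixed finite set of positive sampling powers, used together with uniform sampling. We also show that the swap rule of BanditLS needs $\Omega(k\sqrt n)$ rounds on the real line under any acceptance test that never increases the cost. This matches its round bound up to a logarithmic factor. Our lower bounds concern worst-case data, without the sub-Gaussian prior that BanditLS assumes for its swap tests.

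## 1 Introduction

Center-based clustering asks for $k$ centers that minimize the sum of the $z$-th powers of the distances from $n$ points to their nearest centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Many scalable algorithms for these problems rely on $D^\ell$-Sampling, which picks a point with probability proportional to the $\ell$-th power of its distance to a given center set.

The matched case $\ell=z$ is well understood. Arthur and Vassilvitskii [2] obtained an $O(\log k)$-approximation from $k$ successive samples. Aggarwal et al. [3] showed that $O(k)$ samples give a constant bicriteria approximation, and Kaplan and Naori [4] recently sharpened such bounds for all powers. Lattanzi and Sohler [5] and Choo et al. [6] used the samples as candidates for local search. Fan et al. [7] showed that it suffices to test each candidate against its nearest center and one random center.

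To avoid scanning the data in every round, Huang et al. [1] maintain a sampler on one random tree. The tree preserves distances in expectation, so it yields $D^1$-Sampling. For $k$-means, they compare this distribution with $D^2$-Sampling through the Cauchy–Schwarz inequality, and their BanditLS algorithm accordingly runs for $\tilde O(k\sqrt n)$ rounds. It is natural to ask how much of this loss comes from the analysis, how much from the swap rule, and how much from the sampler.

The closest earlier work on mismatched powers is by Bamas et al. [8]. They analyze $D^\ell$ seeding with $\ell>2$ for $k$-means in terms of instance parameters, and they show that an outlier can make its ratio unbounded. Their bounds concern one algorithm that takes exactly $k$ samples. Among oracle models, uniform access requires $\Omega(n)$ queries on unbalanced data [9], while conditional sampling makes the dependence on $n$ polylogarithmic [10]. We know of no earlier bounds for arbitrary algorithms that use a mismatched distance sampler.

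There are two difficulties. A lower bound must allow the algorithm to put its query centers anywhere, with the aim of suppressing the points it already knows. An upper bound must recover cluster weights from samples alone. The usual importance sampling schemes [11, 12] read these weights from the dataset.

### 1.1 Our Contribution

Fix $z\ge1$ and a finite set $A\subset[0,\infty)$ of available powers. We assume that $A$ contains $0$, which stands for uniform sampling, and at least one positive number. A *$(T,K)$-algorithm* makes at most $T$ sampling queries with at most $K$ centers each. Each answer includes a factor-2 estimate of the normalizing constant (see Section 2).

Only the two powers adjacent to $z$ matter. Let $b=\max\{\ell\in A:\ell\le z\}$, and let $a=\min\{\ell\in A:\ell\ge z\}$ if it exists. Define

$$\Phi(T)=\min\left\{\frac1n\Big(\frac nT\Big)^{z/b},\ \frac1T\Big(\frac nK\Big)^{\gamma}\right\},\qquad \gamma=\frac{(z-b)(a-z)}{z(a-b)}.$$

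The first term is dropped if $b=0$, and the second is dropped if $a$ does not exist. We set $\gamma=0$ if $z\in A$. Below, $k\ge2$, and $c$ is a sufficiently large constant. All constants depend only on $z$ and $A$.

**Theorem 1.** *Let $k\le K\le n/8$ and $k\le T\le n/c$. For every $(T,K)$-algorithm, there are $n$ points in $\mathbb R^{O(\log n)}$ and a valid oracle on which its approximation ratio is $\Omega(1+k\Phi(T))$ with probability at least $0.9$. The same holds for algorithms that see the whole dataset but may output only points returned by the oracle.*

**Theorem 2.** *Let $K\ge ck$ and $cK\log n\le T\le n$. There is a $(T,K)$-algorithm whose approximation ratio is $O(1+k\Phi(T))$ with probability at least $0.9$ on every dataset. Its query centers are all previously sampled points.*

**Theorem 3.** *Let $k\ge3$, $n\ge4k$, $\alpha\ge1$ and $1\le m<k$. Start from $k$ distinct uniformly random data points. In each round, draw $x$ by $D^1$-Sampling, and either keep the centers or swap $x$ for its nearest center or for one of $m$ uniformly random other centers. The choice may follow any rule that never increases the $k$-means cost. There are $n$ points on the line for which, after at most $\frac{(k-1)\sqrt n}{1024\,m\sqrt\alpha}$ rounds, the approximation ratio is at least $\alpha$ with probability at least $3/4$.*

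Table 1: Optimal ratios for $K\ge ck$ and $cK\log n\le T\le n/c$.

| Objective | Powers $A$ | Optimal ratio (this paper) | Samples used in [1] for a constant ratio |
|---|---|---|---|
| $k$-means | $\{0,1\}$ | $\Theta(1+nk/T^2)$ | $\tilde O(k\sqrt n)$ by distance and $\tilde O(k^3\sqrt n)$ uniform, under a prior |
| $k$-median | $\{0,1\}$ | $\Theta(1)$ | $\tilde O(k^2\sqrt n)$ by distance |
| $k$-median | $\{0,2\}$ | $\Theta\big(1+\frac kT\sqrt{n/K}\big)$ | – |
| $k$-means | $\{0,1,3\}$ | $\Theta\big(1+\min\{\frac{nk}{T^2},\frac kT(n/K)^{1/4}\}\big)$ | – |

The first row and Theorem 3 separate the sources of the loss in BanditLS. When $n\gg k\log^2n$, its sampler makes $\Theta(\sqrt{nk})$ queries necessary and sufficient for a large constant ratio. Its swap rule, which has $m=1$, costs a further factor $\Omega(\sqrt k)$. For $k$-median, the second row shows that $O(k\log n)$ queries suffice.

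In general, if $z\notin A$ and $K\le T$, a constant ratio requires $k(n/k)^{\Omega(1)}$ queries. This holds even when powers on both sides of $z$ are available.

## 2 Preliminary

The dataset $P$ is a multiset of $n$ points in $\mathbb R^d$, and copies of a point count as different elements. Let $\delta(p,C)$ be the distance from $p$ to the set $C$, and let $\delta^\ell(X,C)=\sum_{p\in X}\delta^\ell(p,C)$. We set $\delta^\ell(p,C)=1$ if $\ell=0$ or $C=\emptyset$. A solution is a nonempty set $C$ of at most $k$ centers, and its cost is $\delta^z(P,C)$. We write $C^*$ for an optimal solution and $OPT$ for its cost. The symbols $\lesssim$ and $\gtrsim$ hide constants, and $L=\max A$. We often use $(x+y)^\ell\le2^\ell(x^\ell+y^\ell)$.

The algorithm knows $n$ and $k$. A *query* is a pair $(\ell,C)$ with $\ell\in A$, $C\subset\mathbb R^d$ and $|C|\le K$. A *valid oracle* reports a number $\hat Z\in[\frac12\delta^\ell(P,C),\delta^\ell(P,C)]$. If this number is positive, it also returns an independent sample, equal to $p$ with probability $\delta^\ell(p,C)/\delta^\ell(P,C)$. Computation between queries is free.

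The sampler of [1] can supply $\hat Z$. Each of its rejection trials succeeds with probability $\delta(P,C)$ divided by the weight stored at the root of the tree. Counting the trials in $O(\log n)$ calls therefore gives $\hat Z$ with high probability. Our algorithm uses $O(K\log n)$ distinct queries, so this adds $O(K\log^2n)$ calls.

Both bounds come from one extremal problem. For $K\le n$, put

$$Z_\ell=\max\{n^{1-\ell/z},K^{1-\ell/z}\}.$$

The first term is the maximum for $\ell\le z$, and the second for $\ell\ge z$. Informally, $Z_\ell$ is the sampling mass that $K$ centers may fail to remove when $OPT=1$. Call a pair of reals $w\ge1$, $r\ge0$ *$T$-hidden* if

$$Twr^\ell\le Z_\ell\quad\text{for all }\ell\in A,$$

where $0^0=1$. Such a pair describes a cluster of $w$ points at distance $r$ that $T$ samples can overlook.

**Lemma 1.** *Let $K\le n$, and let $T>0$ be real.*

1. *Every $T$-hidden pair satisfies $wr^z\le\Phi(T)$.*
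2. *If $T\le n$, some $T$-hidden pair satisfies $wr^z=\Phi(T)$.*
3. *There is a constant $\kappa$ with $\Phi(T/u)\le\max\{1,u\}^\kappa\,\Phi(T)$ for all $u>0$.*

The proof is in Appendix A.

## 3 The Lower Bound Construction

This section describes the instance for Theorem 1. It combines two familiar devices: one large cluster with distant small clusters, as in [4], and outliers that attract high powers, as in [8]. We spread both the large cluster and the outliers over so many directions that no query can suppress them.

Fix a set $U$ of $100n$ unit vectors in $\mathbb R^d$, $d=O(\log n)$, with pairwise inner products at most $1/2$. Normalized random sign vectors give such a set, since a pair fails with probability at most $e^{-d/8}$.

Let $\beta=400\cdot10^L$ and $c\ge\beta$. Take the pair $(w^*,r)$ from Lemma 1(2) for the budget $\beta T$, and put $w=\lfloor w^*\rfloor$. The dataset has three parts.

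- **Targets.** For $i=1,\dots,k-1$, there are $w$ copies of $rv_i$. The directions $v_i$ are independent and uniform in $U$.
- **Decoys.** There are $2K$ points $K^{-1/z}u$, for fixed distinct $u\in U$.
- **Background.** The remaining points are $n^{-1/z}u$, for fixed distinct $u\in U$.

The constraint for $\ell=0$ gives $w\le n/(\beta T)$, so the background has at least $n/2$ points. Let $X$ consist of the decoys and the background. Opening the origin and the targets shows that $OPT\le3$. There are more than $k$ distinct points, so $OPT>0$.

**Lemma 2.** *For every query $(\ell,C)$ there is a number $E>0$, independent of the directions $v_i$, such that for all $v\in U$,*

$$w\,\delta^\ell(rv,C)\le E\le\frac{\delta^\ell(X,C)}{100T}.$$

Thus most targets are never sampled, and each unserved target costs $\Omega(\Phi(T))$. Appendix B proves the lemma and shows that the answers reveal nothing about most of the directions $v_i$.

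## 4 The MixSample Algorithm

Algorithm 1 attains the bound of Theorem 2. Its first stage performs independent seeding runs and records the distributions that they pass through. Its second stage draws fresh samples from all these distributions. Each draw is weighted by the inverse of its total sampling rate, as in multiple importance sampling [13].

---

**Algorithm 1** MixSample$(T,K)$

**Input:** A valid oracle for $P$.
**Output:** At most $k$ centers.

1. Set $R=\lceil16\ln(100n)\rceil$ and $t=\lfloor T/(2|A|RK)\rfloor$. Let $\mathcal L$ be an empty list.
2. For each $\ell\in A$, perform $R$ independent *runs*. A run starts with $S=\emptyset$ and repeats the following $K$ times.
   - Query $(\ell,S)$. If $\hat Z=0$, end the run.
   - Append $(\ell,S,\hat Z)$ to $\mathcal L$, and then add the returned point to $S$.
3. Repeat each query in $\mathcal L$ another $t$ times. Give each of these new draws $x$ the weight $1/\hat\lambda(x)$, where $\hat\lambda(x)=t\sum_{(\ell,S,\hat Z)\in\mathcal L}\delta^\ell(x,S)/\hat Z$.
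4. Return a constant-factor approximate solution for the weighted draws.

---

For large $c$ we have $t\ge1$, and the number of queries is at most $|A|RK(1+t)\le T$. Any constant-factor solver can be used in step 4. For instance, the best set of at most $k$ draws is a $2^z$-approximation.

For the analysis, choose the unit of length so that $OPT\le1$. Define the *intensity* of $p$ by

$$\lambda(p)=t\sum_{(\ell,S,\hat Z)\in\mathcal L}\frac{\delta^\ell(p,S)}{\delta^\ell(P,S)}.$$

It is positive, and $\lambda\le\hat\lambda\le2\lambda$. Let $W(p)$ be the number of draws of $p$ in step 3 divided by $\lambda(p)$, and let $W(G)=\sum_{p\in G}W(p)$. Given $\mathcal L$, we have $\mathbb E[W(p)]=1$. The proofs for this section are in Appendix C.

### 4.1 Seeding Runs and Local Radii

A run first reduces the sampling mass to the level $Z_\ell$. This follows from the argument of Aggarwal et al. [3], applied to a comparison solution that also opens the farthest points.

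**Lemma 3.** *In a run with $\ell>0$, with probability at least $3/4$, the set $S$ obtained after $\lceil K/2\rceil$ steps, or at an earlier end of the run, satisfies $\delta^\ell(P,S)\lesssim Z_\ell$.*

Next we adapt the radii of Mettu and Plaxton [14] to several powers. Let $B(y,r)$ be the set of data points within distance $r$ of $y$, and define

$$g(r)=K\max_{\ell\in A}\frac{r^\ell}{Z_\ell},\qquad \rho(y)=\min\{r\ge0:|B(y,r)|\,g(r)\ge1\}.$$

The function $g$ is positive, continuous, nondecreasing and unbounded, so the minimum exists. Also $g(r/2)\ge2^{-L}g(r)$. Since $B(y,r)\subseteq B(y',r+\delta(y,y'))$, the function $\rho$ is $1$-Lipschitz.

**Lemma 4.** *With probability at least $0.99$, every $p\in P$ satisfies $\lambda(p)\gtrsim\frac TK\,g(\rho(p))$.*

The idea is that a run either avoids the open ball of radius $\rho(p)$ around $p$ or hits it. In the first case, $p$ stays far from the centers and keeps accumulating probability. In the second case, the ball has typically accumulated constant probability before the hit, and $p$ has received a proportional share of it.

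### 4.2 From Intensities to Clustering Cost

Fix a list $\mathcal L$ that satisfies Lemma 4. The weighted draws can then absorb the whole dataset locally.

**Lemma 5.** *With probability at least $0.99$, there is a function $f:P\times P\to[0,1]$ such that $\sum_xf(p,x)=1$ for all $p$, $\sum_pf(p,x)\le2W(x)$ for all $x$, and $f(p,x)>0$ only if $\delta(p,x)\le4\rho(p)$.*

Moving every point by $\rho(p)$ would be too expensive, so we use $f$ only for the optimal clusters that the sample misses. Let $P_i$ be a nonempty optimal cluster with center $o_i$, size $n_i$ and cost $H_i$. Its *core* $Q_i$ consists of its points within distance $r_i=(2H_i/n_i)^{1/z}$ of $o_i$. Markov's inequality gives $|Q_i|\ge n_i/2$. Call the cluster *missed* if $W(Q_i)<|Q_i|/2$.

**Lemma 6.** $\ \mathbb E\big[\sum_{i\text{ missed}}n_i\,\rho(o_i)^z\big]\lesssim1+k\Phi(T)$.

Lemma 1 enters here because a cluster is unlikely to be missed unless it is nearly $T$-hidden. Theorem 2 follows from Lemmas 5 and 6.

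## 5 Extension to Local Search

Theorem 1 already applies to local search with exact swap evaluation, provided that the centers come from the sampler. The swap rule of BanditLS has a second bottleneck. A rare candidate is useful only if a spare center is proposed for removal in the same round.

For Theorem 3, put $\Lambda=\sqrt{\alpha n^3}$ and $\Gamma=kn^2\Lambda$. The dataset consists of

- the *background* points $1,2,\dots,n_0$, where $n_0=n-k+1$;
- the $k-3$ *anchors* $2\Gamma,3\Gamma,\dots,(k-2)\Gamma$;
- two *twins*, $-\Gamma$ and $-\Gamma-\Lambda$.

A good solution must contain both twins. Appendix D shows that, from any center set, a round completes the pair with probability $O(m\sqrt\alpha/(k\sqrt n))$. For constant $\alpha$, the aspect ratio $\Delta$ is polynomial in $n$. Hence the bound of $O(\sqrt n\,k\log(n\Delta))$ rounds in [1, Lemma B.4] is tight up to its logarithm when swaps are evaluated exactly.

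This instance violates the sub-Gaussian prior of [1, Assumption 1], which that paper uses only to evaluate swaps. Some violation is unavoidable, as the next statement shows. Let $s_x$ be the center nearest to $x$, and let $G_x(p)=\delta^2(p,C\setminus\{s_x\}\cup\{x\})-\delta^2(p,C)$.

**Proposition 1.** *Fix $C$ with $V=\delta^2(P,C)>0$. Suppose that for every $x\in P$ and a uniform $p\in P$, the variable $G_x(p)$ is sub-Gaussian about its mean with parameter $\sigma=O(V/n)$. Then $D^1$-Sampling draws each $x$ with probability $\Omega\big(\delta^2(x,C)/(V\log^{1/4}n)\big)$.*

So if the prior holds for every candidate, the factor $\sqrt n$ in [1, Lemma 4] can be replaced by $\log^{1/4}n$. Without the prior, the factor $\sqrt n$ in the number of rounds is necessary.

## 6 Conclusion and Limitations

We determined, up to constant factors, the best clustering ratio obtainable from a fixed set of sampling powers when $K\ge ck$ and $cK\log n\le T\le n/c$. For $k$-means with unsquared distances and $n\gg k\log^2n$, a large constant ratio takes $\Theta(\sqrt{nk})$ queries, whereas the swap rule of BanditLS needs $\Omega(k\sqrt n)$ rounds.

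Our lower bounds count queries and rounds. They do not constrain the running time of methods that use the data in other ways, such as sampling with several trees [15] or fast coreset construction [16]. Theorem 2 uses the estimates $\hat Z$, and it does not cover $K<ck$ or $T<cK\log n$. We have not optimized the constants.

# Technical Appendices

## A Hidden Clusters

**Proof of Lemma 1.** (1) If $b>0$, then $w\ge1$ and $z/b\ge1$ give

$$wr^z\le(wr^b)^{z/b}\le(Z_b/T)^{z/b}=\frac1n\Big(\frac nT\Big)^{z/b}.$$

If $z\in A$, then $wr^z\le Z_z/T=1/T$. If $b<z<a$, put $\theta=(z-b)/(a-b)$. Then

$$wr^z=(wr^b)^{1-\theta}(wr^a)^\theta\le\frac{Z_b^{1-\theta}Z_a^\theta}T=\frac1T\Big(\frac nK\Big)^\gamma.$$

(2) If $z\in A$, put $x=1$. Otherwise put

$$x=\min\Big\{(n/T)^{1/b},\ (n/K)^{\frac{a-z}{z(a-b)}}\Big\}\ge1,$$

dropping terms as in the definition of $\Phi$. Let $r=xn^{-1/z}$ and $w=(n/T)x^{-b}\ge1$.

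For $\ell\in A$ with $\ell\le z$, we have $\ell\le b$, so $Twr^\ell/Z_\ell=x^{\ell-b}\le1$. For $\ell>z$,

$$Twr^\ell/Z_\ell=x^{\ell-b}(n/K)^{1-\ell/z}\le1.$$

This is immediate if $z\in A$, and otherwise it follows from $\frac{a-z}{a-b}\le\frac{\ell-z}{\ell-b}$. Finally, $wr^z=x^{z-b}/T=\Phi(T)$.

(3) Take $\kappa=z/b$ if $b>0$, and $\kappa=1$ otherwise. □

## B Analysis of the Lower Bound

For distinct $u,v\in U$ and $s,s'\ge0$, we have $\|su-s'v\|^2\ge s^2+s'^2-ss'$. Therefore

$$\|su-sv\|\ge s\qquad\text{and}\qquad\|su-s'v\|\ge s/2.\tag{1}$$

**Proof of Lemma 2.** If $\ell=0$ or $C=\emptyset$, take $E=w\le n/(\beta T)$ and use $|X|\ge n/2$.

Otherwise, let $D=\delta(0,C)$ and $E=w(r+D)^\ell$. The first inequality of the lemma is the triangle inequality.

For the second, consider either the background or the decoys, and let $s$ be the common norm of these points. There are at least $2K$ of them. By (1), each center is at distance less than $s/2$ from at most one. So at least half of them satisfy $\delta(p,C)\ge s/2$. They also satisfy $\delta(p,C)\ge D-s$, and hence $5\delta(p,C)\ge s+D$. Applying this to both groups gives

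$$\delta^\ell(X,C)\ge5^{-\ell}\max\Big\{\frac n4(n^{-1/z}+D)^\ell,\ K(K^{-1/z}+D)^\ell\Big\}\ge\frac{5^{-\ell}}4\max\{Z_\ell,nD^\ell\}.$$

Since $(w,r)$ is $\beta T$-hidden and $Z_0=n$,

$$E\le2^\ell\max\{wr^\ell,wD^\ell\}\le\frac{2^\ell}{\beta T}\max\{Z_\ell,nD^\ell\}.$$

Thus $E/\delta^\ell(X,C)\le4\cdot10^\ell/(\beta T)\le1/(100T)$. □

**Proof of Theorem 1.** On a query $(\ell,C)$, the oracle reports $M=\delta^\ell(X,C)$. This is valid because $M\le\delta^\ell(P,C)\le M+(k-1)E\le2M$. The oracle generates its sample by repeating the following trial until a point is returned.

- With probability $\frac M{M+(k-1)E}$, return a point $p\in X$ chosen proportionally to $\delta^\ell(p,C)$.
- For each $i$, with probability $\frac E{M+(k-1)E}$, *inspect* target $i$. In that case, return a uniform copy of $rv_i$ with probability $w\delta^\ell(rv_i,C)/E$.

A trial returns each $p\in P$ with probability proportional to $\delta^\ell(p,C)$, so the sample has the required distribution.

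In one query, target $i$ can be inspected only before the first option is chosen. This has probability at most $E/(E+M)\le1/(100T)$. So target $i$ is inspected during the whole execution with probability at most $1/100$.

Call target $i$ *served* if some output center is at distance less than $r/2$ from $rv_i$. We claim that this has probability at most $1/50$ in both settings of the theorem.

First suppose that the algorithm sees only the oracle's answers. The execution reads $v_i$ only when target $i$ is inspected. Given an execution with no such inspection, $v_i$ is therefore still uniform in $U$. By (1), each output center serves at most one direction. So an uninspected target is served with probability at most $k/|U|\le1/100$.

Now suppose that the algorithm sees $P$ but outputs only returned points. The bound on inspections still holds, since Lemma 2 applies to every query. By (1), an uninspected target can be served only if $v_i$ equals the direction of a data point outside that target. This has probability at most $n/|U|=1/100$, which proves the claim.

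By Markov's inequality, with probability at least $24/25$ at least half of the targets are unserved. By Lemma 1(3) and $w\ge w^*/2$, the cost is then at least

$$\frac{k-1}2\,w\Big(\frac r2\Big)^z\ge2^{-z-3}k\,\Phi(\beta T)\ge2^{-z-3}\beta^{-\kappa}k\,\Phi(T).$$

By averaging, this holds with probability at least $24/25$ for some fixed directions. The theorem follows because $0<OPT\le3$ and every ratio is at least $1$. □

## C Analysis of MixSample

The constants hidden in this appendix do not depend on $c$, once $c$ is large enough.

### C.1 Seeding Runs

**Proof of Lemma 3.** Let $\eta=2^{-2\ell-3}$ and $h=\lfloor\eta K/32\rfloor$. For large $c$ we have $h\ge k$ and $h\gtrsim K$. Let $Y$ consist of $C^*$ and the $h$ data points farthest from $C^*$, so that $|Y|\le2h$. Put $H=\delta^\ell(P,Y)$.

If $\ell\le z$, Hölder's inequality gives $H\le n^{1-\ell/z}$. If $\ell>z$, every point has $\delta^z(p,Y)\le1/h$, so $H\le h^{1-\ell/z}$. In both cases $H\lesssim Z_\ell$.

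Partition $P$ by nearest center in $Y$. For a nonempty part $P_y$, let $H_y=\delta^\ell(P_y,\{y\})$ and $r_y=(2H_y/|P_y|)^{1/\ell}$. At least half of $P_y$ lies within distance $r_y$ of $y$.

For $S\ne\emptyset$, call $y$ *settled* if $\delta(y,S)\le2r_y$. A settled center has

$$\delta^\ell(P_y,S)\le2^\ell\big(H_y+|P_y|(2r_y)^\ell\big)\le2^{2\ell+2}H_y.$$

If $y$ is unsettled, let $D=\delta(y,S)$. Then $\delta^\ell(P_y,S)\le2^{\ell+1}|P_y|D^\ell$. The points of $P_y$ within distance $r_y$ of $y$ contribute at least $\frac12|P_y|(D/2)^\ell$, which is at least a $2^{-2\ell-2}$ fraction of this mass. Drawing one of them settles $y$.

Call $S\ne\emptyset$ *expensive* if $\delta^\ell(P,S)>2^{2\ell+3}H$. In that case the unsettled parts carry at least half of the mass, so the next step settles a new center with probability at least $\eta$. The expected number of steps taken from expensive sets is thus at most $2h/\eta\le K/16$.

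The mass never increases once $S\neq\emptyset$. If $S$ is still expensive after $\lceil K/2\rceil$ steps, there were at least $K/4$ such steps. This has probability at most $1/4$. □

**Proof of Lemma 4.** Fix $p$, let $r=\rho(p)$, and let $\ell$ attain the maximum in $g(r)$. Consider one run with power $\ell$. Let $q_j$ be the conditional probability, given the past, that step $j$ draws $p$. Set $q_j=0$ if the run has ended. We claim that

$$\textstyle\sum_jq_j\gtrsim g(r)\quad\text{with probability at least }1/2.\tag{2}$$

If $\ell=0$, the sum equals $K/n=g(r)$. Suppose that $\ell>0$, which forces $r>0$. Let $B^\circ$ be the set of data points at distance less than $r$ from $p$. The minimality of $r$ and the continuity of $g$ give $|B^\circ|\,g(r)\le1$. Let $J$ be the first step that draws a point of $B^\circ$, with $J=\infty$ if there is none.

Before a step $j\le J$, either $S=\emptyset$ or $\delta(p,S)\ge r$. In both cases, every $x\in B^\circ$ has $\delta^\ell(x,S)\le2^\ell\delta^\ell(p,S)$. So this step hits $B^\circ$ with conditional probability at most $2^\ell q_j/g(r)$.

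Put $\theta=2^{-\ell-2}g(r)$. Let $I_j$ be the indicator that $j\le J$ and $q_1+\dots+q_j\le\theta$. It is determined before step $j$, and $\sum_jI_jq_j\le\theta$. Therefore

$$\Pr\Big[J<\infty\text{ and }\sum_{j\le J}q_j\le\theta\Big]\le\frac{2^\ell}{g(r)}\,\mathbb E\Big[\sum_jI_jq_j\Big]\le\frac14.$$

With probability at least $1/2$, this event fails and the conclusion of Lemma 3 holds. Consider such a run. If $J<\infty$, then $\sum_jq_j>\theta$. If $J=\infty$, then $p$ always has positive mass, so the run does not end early. Each of its last $\lfloor K/2\rfloor$ steps has $q_j\gtrsim r^\ell/Z_\ell$, and so $\sum_jq_j\gtrsim g(r)$. This proves (2).

By a Chernoff bound, at least $R/4$ of the runs with power $\ell$ satisfy the inequality in (2), except with probability $e^{-R/16}\le1/(100n)$. Then $\lambda(p)\gtrsim tR\,g(r)\gtrsim\frac TKg(r)$. A union bound over $p$ completes the proof. □

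### C.2 The Weighted Sample

Given $\mathcal L$, the draws of step 3 are independent. Let $G\subseteq P$ be a fixed set with $\lambda(p)\ge\lambda_0$ for all $p\in G$. Then $W(G)$ is a sum of independent variables in $[0,1/\lambda_0]$ with mean $|G|$. The Chernoff bound gives

$$\Pr\big[W(G)<|G|/2\big]\le\exp(-\lambda_0|G|/8).\tag{3}$$

**Proof of Lemma 5.** Following the greedy selection of [14], scan $P$ in nondecreasing order of $\rho$. Select $y$ if its distance to every previously selected point exceeds $2\rho(y)$. The balls $B(y,\rho(y))$ of the selected points are disjoint.

Every $p$ in such a ball has $\rho(p)\ge\rho(y)/2$. Otherwise $p$ is scanned before $y$, and some $y'$ selected before $y$, possibly $p$ itself, has $\delta(p,y')\le2\rho(p)<\rho(y)$. Then $\delta(y,y')<2\rho(y)$, which contradicts the selection of $y$.

Form a group $G_y$ for each selected $y$, starting with its ball. Every remaining point $p$ was rejected because of some selected $y$ with $\rho(y)\le\rho(p)$ and $\delta(p,y)\le2\rho(p)$. Put $p$ into one such group. The groups partition $P$, and every $p\in G_y$ satisfies

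$$\rho(p)\ge\rho(y)/2,\qquad\tau_p:=\max\{\rho(y),\delta(p,y)\}\le2\rho(p).$$

For $p\in G_y$, let $N_p=\{x\in G_y:\delta(x,y)\le\tau_p\}$. This set contains $B(y,\rho(y))$, so $|N_p|\ge1/g(\rho(y))$. By Lemma 4, all its points have intensity $\gtrsim\frac TKg(\rho(y))$. By (3) and $T/K\ge c\log n$, with probability at least $0.99$ all $n$ sets satisfy $2W(N_p)\ge|N_p|$.

On this event, give each $x$ capacity $2W(x)$. Process the points of each $G_y$ in nondecreasing order of distance from $y$, and assign one unit from $p$ to unused capacity in $N_p$. This is possible because $p$ and all earlier points of its group lie in $N_p$, so at most $|N_p|-1$ units have been assigned in the group. Every $x\in N_p$ has $\delta(p,x)\le2\tau_p\le4\rho(p)$. □

**Proof of Lemma 6.** Write $\rho_i=\rho(o_i)$. If $\rho_i\le2r_i$, then $n_i\rho_i^z\le2^{z+1}H_i$. These clusters contribute $O(1)$ in total.

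Otherwise, every $p\in Q_i$ has $\rho(p)\ge\rho_i/2$, and hence $\lambda(p)\gtrsim\frac TKg(\rho_i)$. Put

$$u_i=\frac TK\,n_i\,g(\rho_i)=\max_{\ell\in A}\frac{Tn_i\rho_i^\ell}{Z_\ell}>0.$$

By (3), the cluster is missed with probability at most $e^{-c'u_i}$ for a constant $c'>0$. The pair $(n_i,\rho_i)$ is $(T/u_i)$-hidden, so Lemma 1 gives $n_i\rho_i^z\le\max\{1,u_i\}^\kappa\Phi(T)$. The function $e^{-c'u}\max\{1,u\}^\kappa$ is bounded for $u>0$. Each of these at most $k$ clusters therefore contributes $O(\Phi(T))$ in expectation. □

**Proof of Theorem 2.** Write $F(C)=\sum_xW(x)\delta^z(x,C)$. Assume the conclusions of Lemmas 4 and 5, and let $C$ be any solution.

If cluster $i$ is not missed, then $n_i\le4W(Q_i)$. Two applications of the triangle inequality give

$$\delta^z(P_i,C)\lesssim H_i+n_i\delta^z(o_i,C)\lesssim H_i+\sum_{x\in Q_i}W(x)\big(\delta^z(x,C^*)+\delta^z(x,C)\big).$$

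If cluster $i$ is missed, use $f$ and the bound $\rho(p)\le\rho_i+\delta(p,o_i)$ to get

$$\delta^z(P_i,C)\lesssim H_i+n_i\rho_i^z+\sum_{p\in P_i}\sum_xf(p,x)\,\delta^z(x,C).$$

The cores are disjoint and $\sum_pf(p,x)\le2W(x)$. Summing over the clusters yields, simultaneously for all $C$,

$$\delta^z(P,C)\lesssim1+F(C)+F(C^*)+\sum_{i\text{ missed}}n_i\rho_i^z.\tag{4}$$

The algorithm's weights lie between $W/2$ and $W$, so its output satisfies $F(C)\lesssim F(C^*)$. Given $\mathcal L$, we have $\mathbb E[F(C^*)]=OPT\le1$. By Lemma 6 and Markov's inequality, the last two terms of (4) sum to $O(1+k\Phi(T))$ except with probability $0.01$. Together with Lemmas 4 and 5, the total failure probability is at most $0.03$.

If $OPT>0$, choose the unit of length so that $OPT=1$, and the theorem follows. If $OPT=0$, the bound holds for every unit of length. Letting the unit tend to zero shows that the cost is zero with probability at least $0.97$. □

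## D Analysis of Local Search

**Proof of Theorem 3.** Opening the twins, the anchors and one background point shows that $0<OPT\le n^3$. A center set $C\subseteq P$ that lacks a twin costs at least $\Lambda^2\ge\alpha\,OPT$. The initial set contains both twins with probability at most $(k/n)^2\le1/16$.

The centers are always $k$ distinct data points. A round can complete the pair only if $C$ contains exactly one twin and the sample $x$ is the other. The sampling mass of that twin is $\Lambda$. There are two cases.

*Some anchor is not in $C$.* Then $\delta(P,C)\ge\Gamma$, so the missing twin is drawn with probability at most $\Lambda/\Gamma=1/(kn^2)$.

*All anchors are in $C$.* Then $C$ has exactly two background centers. Each is at distance less than $n_0/8$ from at most $n_0/4+1$ background points. Since $n_0\ge3n/4\ge9$, at least $n_0/4$ background points are at distance at least $n_0/8$ from $C$. Thus $\delta(P,C)\ge n_0^2/32\ge n^2/64$, and the missing twin is drawn with probability at most $64\sqrt{\alpha/n}$.

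In this second case, the center nearest to $x$ is the other twin, and removing it does not complete the pair. Swapping $x$ for an anchor raises the cost by at least $\Gamma^2-\Lambda^2>0$, so that swap is rejected. Hence one of the two background centers must be among the $m$ random candidates. This has conditional probability at most $2m/(k-1)$.

In both cases, the round completes the pair with probability at most

$$\frac{128\,m\sqrt\alpha}{(k-1)\sqrt n}.$$

Over the stated number of rounds, these probabilities sum to at most $1/8$. With probability at least $1-1/16-1/8>3/4$, a twin is therefore still missing. □

**Proof of Proposition 1.** Let $\mu$ be the mean of $G_x(p)$. The cost after the swap is nonnegative, so $\mu\ge-V/n$. The hypothesis gives $\Pr[|G_x(p)-\mu|\ge y]\le2e^{-y^2/(2\sigma^2)}$ for all $y\ge0$. The value $G_x(x)=-\delta^2(x,C)$ occurs with probability at least $1/n$. Consequently

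$$\delta^2(x,C)\le\frac Vn+\sigma\sqrt{2\ln(2n)}\le\frac{\xi V}n\qquad\text{for some }\xi=O(\sqrt{\log n}).$$

Cauchy–Schwarz gives $\delta(P,C)\le\sqrt{nV}$. Hence

$$\frac{\delta(x,C)}{\delta(P,C)}\ge\frac{\delta^2(x,C)}{\sqrt{\xi V/n}\,\sqrt{nV}}=\frac{\delta^2(x,C)}{\sqrt\xi\,V}.\qquad\square$$
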